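# Trading Weight for Components: Budgeted Cycle Covers in Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cycle cover algorithms for the asymmetric traveling salesperson problem (ATSP), such as that of Feige and Singh [Approx 2007], spend weight in order to get an Eulerian subgraph with fewer and larger components. We ask how close one can come to the best possible trade of this kind. The input is a complete directed graph whose weights satisfy the triangle inequality. Each component $C$ pays a charge $\pi(C)$, where $\pi$ is an arbitrary nonnegative set function that is nonincreasing under inclusion and is given by a value oracle. The goal is an Eulerian subgraph of minimum weight whose total charge is within a given budget.

We give a deterministic polynomial time algorithm that never exceeds the budget and has approximation ratio 262. It is a reduction to recent rounding algorithms for the path and multi-depot versions of ATSP. Any number of such budgets can be met in expectation, with ratio 204 in expected weight. Meeting many budgets with certainty is as hard as set cover. If the charges are only subadditive, polynomially many queries cannot give ratio $o(n/\log^2 n)$.

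## 1 Introduction

Let $G=(V,E)$ be a complete directed graph on $n$ vertices, with nonnegative integer weights $w$ that satisfy the triangle inequality. An *Eulerian subgraph* is a multiset $F$ of edges in which every vertex has equal indegree and outdegree. Isolated vertices count as components of $F$. Every component can be shortcut to a single cycle at no extra weight, so one may equally think of $F$ as a cycle cover in which one-vertex cycles are allowed. ATSP asks for the lightest $F$ with one component.

Frieze, Galbiati and Maffioli [7] obtained ratio $\log_2 n$ for ATSP by repeatedly halving the number of components. Kaplan et al. [12] improved the leading constant by using pairs of cycle covers whose union has no component of size two. Feige and Singh [6] reached $\frac23\log_2 n$. They find an $F$ with $c(F)$ components for which $w(F)/\log_2(n/c(F))$ is at most two thirds of the weight of an optimal tour. Svensson, Tarnawski and Végh [17] later gave a constant ratio, which has since been improved [18,19,11].

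The analysis in [6] measures a partial solution against a complete tour. But the best partial solution that makes the same progress may be far lighter than any tour. Can we compete with it? And for which measures of progress is this possible?

We measure progress by a *charge function* $\pi$, which assigns a nonnegative integer to every nonempty set of vertices. It is *nonincreasing* if $\pi(S)\ge\pi(T)$ whenever $S\subseteq T$. Let $\pi(F)$ be the sum of $\pi(C)$ over the components $C$ of $F$. In the *budgeted cover problem* we are given an integer $M\ge\pi(V)$, and we minimize $w(F)$ subject to $\pi(F)\le M$. The function $\pi$ is accessed through a value oracle, and the numbers $\pi(\{v\})$ are counted in the input size. Here are some examples.

- With $\pi(C)=\min_{v\in C}f(v)$, each cycle needs a depot, a depot at $v$ costs $f(v)$, and the money for depots is limited.
- With $\pi(C)=\max(0,L-|C|)$, the budget limits the total shortfall of the cycles below a target length $L$.
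- If $\pi(C)$ is the total price of the services that no vertex of $C$ offers, then each route must buy what it does not pass by, from a common fund.

Two extreme cases have been studied. When $\pi\equiv1$ the budget bounds $c(F)$, and Khachay, Neznakhina and Ryzhenko [13] obtain a constant ratio for each fixed bound. When $M=0$, a family of sets that is closed under taking subsets is forbidden as components. Goemans and Williamson [9] treat such families in undirected graphs. In directed graphs, Manthey [14] studies restrictions on cycle lengths. For prescribed depots, Friggstad [8] gave ratio $O(\log n)$, and Christalla and Traub [4] recently gave a constant ratio. We are not aware of earlier work on a budget for general charges, where the algorithm must also decide which expensive components to tolerate. Our main result is the following.

**Theorem 1.** *Given a complete directed graph with weights satisfying the triangle inequality, a nonincreasing charge function $\pi$ and a budget $M\ge\pi(V)$, a deterministic polynomial time algorithm finds an Eulerian subgraph $F$ with $\pi(F)\le M$ and $w(F)\le262\cdot OPT$, where $OPT$ is the minimum weight of an Eulerian subgraph of charge at most $M$.*

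The proof gives ratio $9(\alpha+\beta+2)$, where $\alpha$ and $\beta$ are rounding factors for the linear programs of the path and multi-depot versions of ATSP. All our numerical bounds use the factors from the recent preprints [11] and [4], which are stated in Section 2. For priced depots only $\beta$ is needed.

**Corollary 1.** *If $\pi(C)=\min_{v\in C}f(v)$ for given nonnegative integer prices $f$, then the ratio in Theorem 1 improves to 134.*

One can also merge components in stages, as in [6], while staying competitive for all budgets at once.

**Corollary 2.** *For $w$ and $\pi$ as in Theorem 1, one can compute in polynomial time Eulerian subgraphs $F_0\subseteq F_1\subseteq\cdots$ with the following property. For every budget $M\ge\pi(V)$, some $F_i$ has charge at most $M$ and weight at most $1048$ times the optimum for that budget.*

A randomized form of our rounding does not look at $\pi$ at all. It therefore handles many charge functions together.

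**Theorem 2.** *Let $w$ satisfy the triangle inequality, and let $\pi_1,\dots,\pi_q$ be nonincreasing charge functions with budgets $M_j\ge\pi_j(V)$. Let $OPT$ be the minimum expected weight of a random Eulerian subgraph that meets every budget in expectation. A randomized polynomial time algorithm finds an Eulerian subgraph $F$ with $\mathbb E[\pi_j(F)]\le M_j$ for all $j$ and $\mathbb E[w(F)]\le204\cdot OPT$.*

Finally, two natural extensions of Theorem 1 fail. Call $\pi$ *subadditive* if $\pi(S\cup T)\le\pi(S)+\pi(T)$ for disjoint $S,T$. This says that adding edges never raises the total charge. Every nonincreasing charge function is subadditive.

**Theorem 3.** *The following hold for weights satisfying the triangle inequality.*

1. *If $q$ budgets on nonincreasing charges must all be met with certainty, and $q$ is part of the input, then ratio $(1-\epsilon)\ln q$ is NP-hard to achieve for every fixed $\epsilon>0$.*
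2. *For one budget on a subadditive charge function, no algorithm that makes polynomially many oracle queries has ratio $o(n/\log^2n)$.*

Section 2 contains the proofs of Theorem 1 and its corollaries, and Section 3 those of Theorems 2 and 3.

## 2 From Budgets to Paths and Depots

We begin with notation. For a nonnegative vector $x$ on the edges, $x(S,T)$ is its total on the edges from $S$ to $T$, and $w(x)=\sum_ew(e)x_e$. The part of this sum that comes from edges with both ends in $S$ is $w(x[S])$. The multiplicity vector of a multiset $F$ is $\chi^F$. A *circulation* is a nonnegative vector that conserves flow at every vertex. For a circulation $x$ let
$$d_x(S)=x(S,V\setminus S)=x(V\setminus S,S).$$
This is the cut function of the undirected graph with capacities $(x_{uv}+x_{vu})/2$.

A nonempty set $S\subseteq V$ is *extreme* if $d_x(S')>d_x(S)$ for every nonempty $S'\subsetneq S$. The extreme sets of an undirected cut function form a laminar family, and they can be listed in polynomial time [15]. A *core* of $x$ is an inclusion-minimal nonempty set $T$ with $d_x(T)<1$. Cores are extreme, and hence pairwise disjoint. There is at least one core, since $d_x(V)=0$.

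We use two rounding theorems as black boxes.

**Theorem A** ([11, Theorem 1.1]). *Let $\alpha=12.27$. Consider a directed graph with nonnegative weights and distinct vertices $s,t$. Suppose that $x\ge0$ is an $(s,t)$-flow of value one in which at least one unit leaves every nonempty set that avoids $t$. Then an $(s,t)$-walk that visits every vertex and has weight at most $\alpha w(x)$ can be found in polynomial time.*

**Theorem B** ([4, Theorem 3.2]). *Let $\beta=14.83$, and let $R\subseteq V$ be a set of depots. Suppose that $x$ is a circulation with $d_x(S)\ge1$ for every nonempty $S\subseteq V\setminus R$. Then an Eulerian subgraph of weight at most $\beta w(x)$ with a depot in every component can be found in polynomial time.*

### 2.1 Overview

We first show that any circulation can be rounded, at a constant loss in weight, so that every component contains a whole core. It then suffices to find a light circulation whose cores have total charge at most $M$.

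We solve a linear program and multiply its solution $x$ by 4. Every core $T$ of $4x$ has $d_x(T)<1/4$, and the program has paid for at least a $1-d_x(T)$ fraction of its charge. Thus scaling alone exceeds the budget by a factor of at most $4/3$. The main task is to remove this excess.

The excess is caused only by cores that are well connected internally, which we call *islands*. An island $A$ is underpaid by at most $d_x(A)\pi(A)$. On the other hand, adding any cycle that leaves $A$ recovers $\pi(A)/2$, no matter where the cycle goes. It is therefore enough to reach each island with probability $2d_x(A)$, and cycles sampled from $x$ do this. When we derandomize, one cycle remains fractional. We buy only a piece of it, and the linear program is designed so that this piece is cheap to close.

Several of the tools are borrowed. Minimal sets with a small cut are standard in source location [2]. Balancing a subgraph by means of a cut condition follows Asadpour et al. [3]. Contracting sets and then repairing the cycles inside them follows Svensson [16]. The derandomization is the pipage rounding of Ageev and Sviridenko [1]. Closing one segment inside a ball of small round-trip radius is a device from directed $k$-tour algorithms, used for example in [20].

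### 2.2 Rounding a Circulation

**Lemma 1.** *Given a circulation $y$, one can find in polynomial time an Eulerian subgraph $F$ with $w(F)\le(\alpha+\beta+2)w(y)$ in which every component contains a core of $y$. Consequently, for every nonincreasing $\pi$,*
$$\pi(F)\le\sum_{T\text{ core of }y}\pi(T).$$

*Proof.* We first span each core $T$ by a path. Take the complete graph on $T$, and add new vertices $s,t$ with edges $(s,v)$ and $(v,t)$ of weight zero for all $v\in T$. Keep the values of $y$ inside $T$. Put $y(V\setminus T,\{v\})$ on $(s,v)$ and $y(\{v\},V\setminus T)$ on $(v,t)$. Finally, send $1-d_y(T)$ more units along $(s,v_0,t)$ for an arbitrary $v_0\in T$.

This is an $(s,t)$-flow of value one and weight $w(y[T])$. At least one unit leaves every set that contains $s$ but not $t$, and exactly one unit leaves $T$. At least $d_y(S)\ge1$ leaves every nonempty $S\subsetneq T$, by the minimality of $T$. Apply Theorem A, delete $s$ and $t$, and shortcut. We get a Hamiltonian path of $T$ of weight at most $\alpha w(y[T])$. Let it run from $a_T$ to $b_T$. Together these paths weigh at most $\alpha w(y)$.

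Next we close the paths. If a set $S$ splits a core $T$ into nonempty parts $T_1$ and $T_2$, then
$$y(T_1,T_2)+y(T_2,T_1)=d_y(T_1)+d_y(T_2)-d_y(T)>1 .$$
The cores are disjoint, so $S$ splits at most $2d_y(S)$ of them. Place a unit of supply at each $b_T$ and a unit of demand at each $a_T$. The net supply in any set $S$ is then at most $2d_y(S)$. By the max-flow min-cut theorem, the supplies can be routed to the demands within capacities $2y$. Hence the minimum weight routing without capacities weighs at most $2w(y)$, and it can be chosen integral. Together with the paths it forms an Eulerian subgraph in which each core lies inside one component.

Finally, choose one depot in each core. A nonempty set with no depot contains no core, so its cut is at least one. Add the subgraph given by Theorem B. Now every component contains a depot, and therefore contains the core of that depot. Different components contain different cores, which gives the bound on $\pi(F)$. □

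### 2.3 The Linear Program

A *subpartition* is a family of pairwise disjoint nonempty subsets of $V$. The *fractional charge* of a circulation $x$ is
$$\pi^*(x)=\max_{\mathcal S\text{ subpartition}}\ \sum_{S\in\mathcal S}\pi(S)\,(1-d_x(S)).$$
It is a maximum of affine functions of $x$, and so it is convex.

**Lemma 2.** *Let $\pi$ be nonincreasing. Then $\pi^*(\chi^F)\le\pi(F)$ for every Eulerian subgraph $F$. For every circulation $x$, a subpartition attaining $\pi^*(x)$ can be found in polynomial time.*

*Proof.* Sets with $d_x(S)\ge1$ can be dropped from a subpartition without lowering its value. If $x=\chi^F$, every remaining set $S$ has cut zero. It then contains a component $C$ of $F$, and $\pi(S)\le\pi(C)$. This proves the first statement.

For general $x$, replace each remaining $S$ by an inclusion-minimal minimizer of $d_x$ among the nonempty subsets of $S$. The new set is extreme, and neither factor of its term decreases. So the maximum is attained on extreme sets. These form a laminar family, and dynamic programming over that family finds the maximum. □

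For a number $B\ge0$, let $N_u=\{v:w(u,v)+w(v,u)\le B\}$, where $w(u,u)=0$. The program LP($B$) is
$$\begin{aligned}\min\quad&w(x)\\ &x=\textstyle\sum_{u\in V}x^u\\ &x^u\text{ is a circulation on the edges inside }N_u\qquad\forall u\in V\\ &\pi^*(x)\le M .\end{aligned}$$
The last line stands for one linear inequality per subpartition. Lemma 2 separates these inequalities, so the ellipsoid method [10] solves LP($B$) in polynomial time.

### 2.4 Islands

Fix a circulation $x$ and write $d=d_x$. A nonempty set $A$ is an *island* if
$$d(A)<\tfrac14\qquad\text{and}\qquad x(S,A\setminus S)\ge\tfrac14\quad\text{for every nonempty }S\subsetneq A.$$

**Claim 1.** *Let $T$ be a nonempty set with $d(T)<1/4$.*

1. *Every island that meets $T$ is contained in $T$. In particular, islands are pairwise disjoint.*
2. *If $T$ is not an island, then it splits into two nonempty sets, each with cut less than $1/2$.*
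3. *If $T$ is an island, then $w(a,b)\le4w(x[T])$ for all $a,b\in T$.*

*Proof.* If an island $A$ meets both $T$ and its complement, then $d(T)\ge x(A\cap T,A\setminus T)\ge1/4$, a contradiction. This proves (1).

For (2), take a nonempty $S\subsetneq T$ with $x(S,T\setminus S)<1/4$. The flow leaving $S$ and the flow entering $T\setminus S$ are each at most $x(S,T\setminus S)+d(T)<1/2$.

For (3), the capacities $x$ inside $T$ support a flow of value $1/4$ from $a$ to $b$. Every path of this flow weighs at least $w(a,b)$. □

Islands are extreme sets, so we can find them by testing each extreme set with minimum cut computations. A cycle *crosses* a set if it has a vertex inside the set and a vertex outside it. The following lemma is the main step of the proof.

**Lemma 3.** *Let $\mathcal C$ be any collection of cycles, and let $y=4x+\sum_{Z\in\mathcal C}\chi^Z$. Call an island crossed if some cycle of $\mathcal C$ crosses it. Then for every nonincreasing $\pi$,*
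$$\sum_{T\text{ core of }y}\pi(T)\ \le\ \pi^*(x)+\sum_{A\text{ island}}d(A)\pi(A)-\frac12\sum_{A\text{ crossed}}\pi(A).$$

*Proof.* Let $g(A)=1/2$ for crossed islands and $g(A)=1$ for the others. Consider a core $T$ of $y$. Since $d_y(T)<1$, we have $d(T)<1/4$, and no cycle of $\mathcal C$ crosses $T$. By Claim 1, each island is contained in $T$ or disjoint from $T$. We define a family $\mathcal S_T$ of disjoint nonempty subsets of $T$, none of which meets an island, such that
$$\sum_{A\subseteq T}g(A)+\sum_{S\in\mathcal S_T}(1-d(S))\ge1\tag{1}$$
and all terms on the left are positive.

*Case 1.* $T$ contains no island. Then $T$ is not an island. Let $\mathcal S_T$ consist of the two sets from Claim 1(2). Each contributes more than $1/2$.

*Case 2.* $T$ contains exactly one island $A$, and $A$ is crossed. Then $T\ne A$, because no cycle crosses $T$. Let $\mathcal S_T=\{T\setminus A\}$. We have $g(A)=1/2$ and $d(T\setminus A)\le d(T)+d(A)<1/2$.

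*Case 3.* $T$ contains an island that is not crossed, or at least two islands. The first sum in (1) is already at least one, and we let $\mathcal S_T$ be empty.

Multiply (1) by $\pi(T)$. Every set that appears in (1) is a subset of $T$, so its charge is at least $\pi(T)$. Summing over the cores gives
$$\sum_T\pi(T)\le\sum_Ag(A)\pi(A)+\sum_T\sum_{S\in\mathcal S_T}\pi(S)(1-d(S)).$$
All the islands, together with all the families $\mathcal S_T$, form a subpartition. Hence the double sum is at most $\pi^*(x)-\sum_A\pi(A)(1-d(A))$. Substituting this proves the lemma. □

### 2.5 Choosing the Cycles

Now let $x=\sum_ux^u$ be feasible for LP($B$). An ordinary cycle decomposition of $x$ is not good enough for sampling, because one cycle may enter the same island many times. We remove the repeated visits.

**Claim 2.** *One can find in polynomial time a collection $\mathcal Z$ of cycles and multipliers $0<\lambda_Z<1/4$ with the following properties.*

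1. *$\sum_Z\lambda_Zw(Z)\le w(x)$.*
2. *A cycle of $\mathcal Z$ that meets an island $A$ crosses it, and the multipliers of these cycles sum to $d(A)$.*
3. *If $a$ and $b$ lie on the same cycle of $\mathcal Z$, then $w(a,b)+w(b,a)\le2B$.*

*Proof.* Contract every island, deleting loops and keeping parallel edges. Decompose the image of each $x^u$ into polynomially many simple cycles with positive multipliers. Lift each cycle back to $V$: when it enters an island at $a$ and leaves it from $b\ne a$, insert the edge $(a,b)$.

Each lifted cycle that meets an island enters it exactly once, which gives (2). A cycle that comes from $x^u$ has all its vertices in $N_u$, which gives (3). The edges that were not inserted contribute $w(x)-\sum_Aw(x[A])$ to the sum in (1). By Claim 1(3), the edges inserted in $A$ contribute at most $d(A)\cdot4w(x[A])\le w(x[A])$. This gives (1). Finally, discard the cycles that meet no island. By (2), the remaining multipliers are less than $1/4$. □

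If each $Z\in\mathcal Z$ is selected independently with probability $3\lambda_Z$, then an island $A$ is crossed with probability
$$1-\prod_{Z\text{ meets }A}(1-3\lambda_Z)\ \ge\ 1-e^{-3d(A)}\ \ge\ 2d(A).\tag{2}$$
The last step holds because $1-e^{-3t}-2t$ is concave and is nonnegative at $t=0$ and at $t=1/4$.

**Lemma 4.** *One can find in deterministic polynomial time a collection $\mathcal C$ of cycles of total weight at most $3w(x)+2B$ such that*
$$\sum_{A\text{ crossed}}\pi(A)\ \ge\ 2\sum_{A\text{ island}}d(A)\pi(A).$$

*Proof.* For $p\in[0,1]^{\mathcal Z}$ define
$$W(p)=\sum_Zp_Zw(Z),\qquad\Phi(p)=\sum_A\pi(A)\Big(1-\prod_{Z\text{ meets }A}(1-p_Z)\Big).$$
Start from $p=3\lambda$. Then $W(p)\le3w(x)$, and $\Phi(p)\ge2\sum_Ad(A)\pi(A)$ by (2). We shall change $p$ without changing $W$ and without decreasing $\Phi$.

First set $p_Z=1$ for all cycles of weight zero. While two coordinates $p_Z,p_{Z'}$ are fractional, consider adding $t\,w(Z')$ to $p_Z$ and subtracting $t\,w(Z)$ from $p_{Z'}$. This preserves $W$. As a function of $t$, $\Phi$ is a polynomial of degree at most two whose coefficient of $t^2$ is nonnegative. So one of the two ends of the feasible interval for $t$ does not decrease $\Phi$. Moving to that end makes a coordinate integral.

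Let $\mathcal C$ consist of the cycles that end with $p_Z=1$. If $p$ is integral, we are done. Otherwise exactly one cycle $Z$ has a fractional value $p_Z=\varphi$, and $w(Z)>0$. Let $\mathcal A$ be the set of islands that meet $Z$ but no cycle of $\mathcal C$. It suffices to add one cycle of weight at most $\varphi w(Z)+2B$ that crosses members of $\mathcal A$ of total charge at least $\varphi\sum_{A\in\mathcal A}\pi(A)$.

Mark one vertex of $Z$ in each island of $\mathcal A$. Draw $Z$ as a circle of circumference $w(Z)$. A uniformly random closed arc of length $\varphi w(Z)$ contains each mark with probability $\varphi$. So some such arc contains marks of the required total charge. We may slide this arc until it begins at a mark, and hence we can find it by trying every mark.

Let $a_1,\dots,a_k$ be the marks on the arc, in their order along $Z$. If $k\ge2$, add the cycle $(a_1,\dots,a_k,a_1)$. It crosses all $k$ islands, and by Claim 2(3) it weighs at most $\varphi w(Z)+2B$. If $k=1$, add the 2-cycle on $a_1$ and a vertex of $Z$ outside the island of $a_1$. It weighs at most $2B$. If $k=0$, nothing needs to be added. □

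### 2.6 Algorithm for Budgeted Covers

Figure 1 puts the steps together.

> **Input:** Weights $w$, a nonincreasing charge function $\pi$, and a budget $M\ge\pi(V)$.
>
> For every $B\in\{w(u,v)+w(v,u):u,v\in V\}$ for which LP($B$) is feasible:
> 1. Compute an optimal solution $x$ of LP($B$), and find its islands.
> 2. Compute $\mathcal C$ by Lemma 4, and let $y=4x+\sum_{Z\in\mathcal C}\chi^Z$.
> 3. Round $y$ to an Eulerian subgraph by Lemma 1.
>
> **Output:** The lightest subgraph found.

**Fig. 1.** Algorithm AlgBudget

*Proof of Theorem 1.* In every iteration, Lemmas 3 and 4 show that the cores of $y$ have total charge at most $\pi^*(x)\le M$. By Lemma 1, every subgraph found meets the budget.

Let $F^*$ be an optimal solution. Let $B$ be the maximum of $w(u,v)+w(v,u)$ over vertices $u,v$, possibly equal, that lie in the same component of $F^*$. An Euler tour of that component visits both vertices, so $B\le OPT$. Pick a vertex $u$ in each component, and let $x^u$ be the multiplicity vector of that component. Set all other $x^u$ to zero. Each component lies inside its set $N_u$, so by Lemma 2 this is a feasible solution of LP($B$) of weight $OPT$.

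In the iteration for this $B$ we therefore have
$$w(y)\le4w(x)+3w(x)+2B\le9\cdot OPT.$$
The output weighs at most $9(\alpha+\beta+2)\cdot OPT\le262\cdot OPT$. □

The term $2B$ cannot be replaced by a constant multiple of $w(x)$. Let $V=\{1,\dots,n\}$, with $w(i,j)=0$ for $i<j$ and $w(i,j)=1$ for $i>j$. Let $\pi\equiv1$ and $M=n-1$. Then $OPT=1$, but the value $1/n$ on each edge of the cycle $(1,\dots,n,1)$ is feasible for LP(1) and has weight $1/n$.

*Proof of Corollary 1.* Replace Step 3 as follows. Take the cheapest vertex of each core as a depot, and apply Theorem B. The depots have total price $\sum_T\pi(T)\le M$, and every component contains one of them. The output weighs at most $9\beta\cdot OPT\le134\cdot OPT$. □

*Proof of Corollary 2.* This is a standard doubling argument. Let $\rho=262$. Write $OPT(M)$ for the optimum with budget $M$, taken to be infinite when $M<\pi(V)$. Let $F_0$ be a subgraph of weight zero whose components are the classes of vertices at round-trip distance zero. It meets every budget with $OPT(M)=0$.

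Consider $i=1,2,\dots$, up to the first $i$ for which $2^{i-1}\ge n\max_ew(e)$. Use binary search between $-1$ and $\sum_v\pi(\{v\})$ to find a budget $M_i$ for which AlgBudget returns a subgraph $H_i$ of weight at most $\rho2^{i-1}$, while for $M_i-1$ it does not. Then $OPT(M_i-1)>2^{i-1}$. Hence $H_i$ meets every budget $M$ with $OPT(M)\le2^{i-1}$.

Let $F_i$ be the multiset union of $F_{i-1}$ and $H_i$. Then $\pi(F_i)\le\pi(H_i)$ and $w(F_i)\le\rho2^i$. Given $M$ with $1\le OPT(M)<\infty$, take the least $i$ with $OPT(M)\le2^{i-1}$. The subgraph $F_i$ meets this budget and weighs at most $4\rho\cdot OPT(M)$. □

## 3 Several Budgets and More General Charges

### 3.1 Meeting Budgets in Expectation

The islands, the cycles of Claim 2 and the rounding of Lemma 1 are all defined without reference to $\pi$. This gives Theorem 2.

*Proof of Theorem 2.* Take $B$ so large that $N_u=V$ for all $u$. Solve LP($B$) with the $q$ constraints $\pi_j^*(x)\le M_j$ in place of the single one. The expected multiplicity vector of an optimal random subgraph is feasible, by Lemma 2 and the convexity of each $\pi_j^*$. So $w(x)\le OPT$.

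Form $\mathcal C$ by selecting each $Z\in\mathcal Z$ independently with probability $3\lambda_Z$. Round $y=4x+\sum_{Z\in\mathcal C}\chi^Z$ to $F$ by Lemma 1. Since $\mathbb E[w(y)]\le7w(x)$, we have
$$\mathbb E[w(F)]\le7(\alpha+\beta+2)\cdot OPT\le204\cdot OPT.$$
Taking expectations in Lemma 3 and using (2) gives $\mathbb E[\pi_j(F)]\le\pi_j^*(x)\le M_j$ for every $j$. □

### 3.2 Lower Bounds

The union of $q$ solutions from Theorem 1 meets $q$ budgets with certainty and has ratio $262q$. The first part of Theorem 3 shows that some growth with $q$ is necessary unless P = NP.

*Proof of Theorem 3(1).* Let nonempty sets $Q_1,\dots,Q_m$ cover $\{1,\dots,q\}$. For each $i$, create a block of vertices $(i,j)$ with $j\in Q_i\cup\{0\}$. An edge inside a block has weight 0 if it increases the second coordinate, and weight 1 otherwise. Edges between blocks have weight $m$. The triangle inequality holds.

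For $1\le j\le q$, let $\pi_j(S)=1$ if $S$ is a single vertex of the form $(i,j)$, and let $\pi_j(S)=0$ otherwise. This function is nonincreasing. Let $M_j$ be one less than the number of sets that contain $j$. Budget $j$ is met exactly when some vertex $(i,j)$ is not isolated.

A cover by $k$ sets gives a solution of weight $k$, with one cycle through each chosen block. Conversely, consider a solution of weight $k$. If it has an edge between blocks, then $k\ge m$, and we take all the sets. Otherwise every block in which it has an edge contributes weight at least one, and these blocks give a cover by at most $k$ sets. So the reduction preserves approximation ratios. Set cover with $q$ elements is NP-hard to approximate within $(1-\epsilon)\ln q$ [5]. □

*Proof of Theorem 3(2).* For large $k$, take $\ell=\lceil\log_2k\rceil^2$ layers of $k$ vertices each, so that $n=k\ell$. An edge has weight 0 if it leads to a later layer, and weight 1 otherwise. The triangle inequality holds. Call a set *wide* if it has more than $k/2$ vertices in some layer. A cycle through a wide set weighs more than $k/2$, since it pays at least one between consecutive visits to that layer.

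Let $H$ contain one uniformly random vertex from each layer, chosen independently. Let $\pi(S)=0$ if $S$ is wide or contains $H$, and let $\pi(S)=|S|$ otherwise. The sets of charge zero are closed under taking supersets, so $\pi$ is subadditive. With $M=n-1$, a solution is feasible exactly when some component has charge zero. The cycle through $H$ shows that $OPT\le1$.

Define $\pi_0$ in the same way, but with charge zero only for wide sets. Run the algorithm on $\pi_0$, and let $N$ bound the number of its queries. Consider the sets that it queries and the components that it outputs. Each of them that is not wide contains $H$ with probability at most $2^{-\ell}$. With probability at least $1-(N+n)2^{-\ell}$, none of those that are not wide contains $H$. For polynomial $N$ this probability is $1-o(1)$.

In that event the algorithm behaves identically on $\pi$, and its output is either infeasible or has a wide component. A feasible output therefore weighs more than $k/2=\Omega(n/\log^2n)$. □

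## References

1. Ageev, A.A., Sviridenko, M.: Pipage rounding: a new method of constructing algorithms with proven performance guarantee. Journal of Combinatorial Optimization 8(3), 307–328 (2004)
2. Arata, K., Iwata, S., Makino, K., Fujishige, S.: Locating sources to meet flow demands in undirected networks. Journal of Algorithms 42(1), 54–68 (2002)
3. Asadpour, A., Goemans, M.X., Mądry, A., Oveis Gharan, S., Saberi, A.: An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. Operations Research 65(4), 1043–1061 (2017)
4. Christalla, M., Traub, V.: Approximation algorithms for asymmetric multi-path TSP. arXiv:2611.26188 (2026)
5. Dinur, I., Steurer, D.: Analytical approach to parallel repetition. In: STOC, pp. 624–633 (2014)
6. Feige, U., Singh, M.: Improved approximation ratios for traveling salesperson tours and paths in directed graphs. In: APPROX, pp. 104–118 (2007)
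7. Frieze, A., Galbiati, G., Maffioli, F.: On the worst-case performance of some algorithms for the asymmetric traveling salesman problem. Networks 12, 23–39 (1982)
8. Friggstad, Z.: Multiple traveling salesmen in asymmetric metrics. In: APPROX, pp. 173–188 (2013)
9. Goemans, M.X., Williamson, D.P.: Approximating minimum-cost graph problems with spanning tree edges. Operations Research Letters 16(4), 183–189 (1994)
10. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
11. Hajiaghayi, M., Yun, C.: A common improved bound for asymmetric TSP and path TSP. arXiv:2611.18498 (2026)
12. Kaplan, H., Lewenstein, M., Shafrir, N., Sviridenko, M.: Approximation algorithms for asymmetric TSP by decomposing directed regular multigraphs. J. ACM 52(4), 602–626 (2005)
13. Khachay, M.Yu., Neznakhina, E.D., Ryzhenko, K.V.: Polynomial-time approximability of the asymmetric problem of covering a graph by a bounded number of cycles. Trudy Inst. Mat. i Mekh. UrO RAN 29(3), 261–273 (2023)
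14. Manthey, B.: Minimum-weight cycle covers and their approximability. Discrete Applied Mathematics 157(7), 1470–1480 (2009)
15. Nagamochi, H.: Minimum degree orderings. Algorithmica 56(1), 17–34 (2010)
16. Svensson, O.: Approximating ATSP by relaxing connectivity. In: FOCS, pp. 1–19 (2015)
17. Svensson, O., Tarnawski, J., Végh, L.A.: A constant-factor approximation algorithm for the asymmetric traveling salesman problem. J. ACM 67(6), Article 37 (2020)
18. Traub, V., Vygen, J.: Approximation Algorithms for Traveling Salesman Problems. Cambridge University Press (2025)
19. Vygen, J.: Better approximation guarantee for asymmetric TSP. arXiv:2603.14334 (2026)
20. Zhao, J., Xiao, M.: Directed $k$-tour, $k$-stroll, and orienteering: constant-factor approximations and the effect of time windows. arXiv:2612.20885 (2026)
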